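# When Does a Transformer Need a Third Layer? A Depth Classification of In-Context Selection Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when an attention-only transformer needs a third layer. In an in-context selection task, the prompt contains $k$ labelled candidates. Exactly one of them passes all its tests under a local rule, and the model must return its label. We determine the depth that a polynomial-size transformer needs for every rule. With ReLU attention, two layers suffice if the rule is defined by quadratic congruences. For every other rule, three layers suffice, while two layers need weights of norm $2^{\Omega(k)}$ on prompts of length polynomial in $k$. This lower bound holds for any width, any number of heads and real-valued weights. In particular, in-context template matching separates two layers from three exponentially once labels may repeat and substitutions need not be injective. We also give the corresponding classification for softmax attention.

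## 1 Introduction

Transformers (Vaswani et al., 2017) are often explained as pipelines in which each attention layer performs one simple operation. Chen and Zou (2024) examined this picture for attention-only transformers with ReLU attention. They proved that one layer can memorize, and that in-context question answering and template matching each need two. They solved the combined task, in-context template matching, with three layers, and conjectured that two would not be enough.

The question behind this conjecture is which property of a task forces a third layer. Their one-layer argument does not answer it. That argument uses exact linear relations among the outputs on *dependent* sequences. Two-layer outputs satisfy no such relations, since a large enough two-layer model computes any function of a finite sequence. An answer must therefore be quantitative. It must also handle wide models, which can copy the whole prompt into one position and so have no communication bottleneck.

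We answer the question for tasks that combine checking with retrieval. Our contributions are as follows.

- We characterize two-layer transformers up to polynomial factors. They compute exactly the functions that are small linear combinations of quadratic phases.
- We classify all local rules. A rule needs three layers if and only if some forbidden pattern is an *integer* combination of allowed patterns, as seen from every *pair* of positions. This is a second-order form of Chen and Zou's dependence. When it holds, there is a distribution of prompts on which two layers need exponentially large weights to improve noticeably on the loss of random guessing.
- We locate the threshold for templates. The original task can be solved with two layers of polynomial size. With binary labels and arbitrary substitutions, it needs three.
- We classify the same rules for softmax attention, where the threshold lies between one layer and two. This gives an exponential separation of softmax from ReLU and sigmoid attention at depth two.

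## 2 Related Work

**Lower Bounds for Transformers.** Most unconditional bounds concern one layer. They use communication complexity (Sanford et al., 2023; Peng et al., 2024) or polynomial degree (Hsu, 2026; Rajaraman et al., 2026). Yu et al. (2026) separate one layer from two in approximation rate. For deeper models, Sanford et al. (2024) give conditional bounds, and Yang et al. (2025) prove a depth hierarchy for causal transformers of fixed precision. Chen et al. (2024) prove that $L$-layer causal transformers need the product of heads, head dimension and precision to exceed $n^{2^{-4L}}$ on a composition task. Their model includes MLPs, which ours does not. Our bound is superpolynomial and needs no causal mask. We know of no earlier superpolynomial bound for two layers of Chen and Zou's model.

**Circuits, Constraints and Quadratic Forms.** Bounding top-level weights by correlation is classical (Hajnal et al., 1993; Håstad and Goldmann, 1991). Given our Theorem 5.1, a separation for generalized inner product already follows from Babai et al. (1992). Our simplest hard rule is also closely related to multiparty set disjointness (Sherstov, 2016). The new part is the exact criterion and a lower bound for *every* rule that fails it.

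The degree-one form of our criterion appears in the sparsification of constraint problems (Chen et al., 2020). Our proof borrows decoupling (Costello et al., 2006) and greedy dissociated sets (Tao and Vu, 2009) from Littlewood–Offord theory. Kwan and Sauermann (2020) prove a related low-rank theorem for quadratic polynomials; we need one modulo 1. The final step uses Markov's inequality in the manner of Nisan and Szegedy (1994).

## 3 Preliminaries

**Notations.** Let $[n]=\{1,\dots,n\}$ and $e(\theta)=\exp(2\pi\mathrm i\theta)$. The distance from $\theta$ to the nearest integer is $\|\theta\|_{\mathbb T}$. A prompt is a sequence $x\in\mathcal X^n$ whose last token is a fixed response sign $\to$.

A real function is *quadratic* if it has the form $Q(x)=\sum_{i\le j}Q_{ij}(x_i,x_j)$. We call $e(Q)$ a *quadratic phase*, and define the *phase norm*

$$\|f\|_{\mathcal Q}=\inf\Big\{\sum_i|c_i| : f=\sum_i c_i\,e(Q_i),\ c_i\in\mathbb C,\ Q_i\text{ quadratic}\Big\},$$

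where countable sums are allowed.

### 3.1 Attention-only Transformers

We use the model of Chen and Zou (2024). Position $j$ starts from a vector $h_j=E(x_j,j)\in\mathbb R^{d'}$. Each layer has its own weights and applies

$$h_i\ \leftarrow\ h_i+\frac1m\sum_{g=1}^m\sum_{j=1}^n\sigma\big(h_j^\top W_gh_i\big)\,V_gh_j. \tag{1}$$

*ReLU attention* has $\sigma(u)=\max\{0,u\}$. *Pointwise attention* allows any 1-Lipschitz $\sigma$ with $|\sigma(0)|\le1$, including ReLU and sigmoid. *Softmax attention* replaces $\sigma$ by the softmax over $j$.

**Classifier Layer.** The output is $F(x)=o^\top h_n$ after the last layer. The model *solves* a task with targets $y(x)\in\{\pm1\}$ if $y(x)F(x)\ge1$ on every prompt of the task.

**Norm and Size.** The *norm* $\Gamma$ is the maximum of $1$, the Euclidean norms of $o$ and all $E(a,j)$, and the operator norms of all $W_g,V_g$. The *size* is $\max\{\Gamma,m,d'\}$. Our constructions bound the size. Our lower bounds apply to the norm alone.

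**Positional Encoding.** The lower bounds allow any $E$. The ReLU constructions concatenate a one-hot token, a one-hot position and zero padding. The softmax constructions use a one-hot encoding of the pair $(a,j)$, again with zero padding.

## 4 Selection and Template Tasks for Sequences

### 4.1 Checking and Retrieval: In-Context Selection Task

A *rule* is a set $P\subseteq\Sigma^r$ of allowed patterns over a finite alphabet. A *$P$-selection task* has vocabulary $\mathcal X=\Sigma\cup\{+1,-1,\to\}$. It specifies content positions holding symbols of $\Sigma$, and $k$ label positions holding $a_1,\dots,a_k\in\{\pm1\}$. All other positions hold $\to$.

For each candidate $i\in[k]$, the task also specifies a set of *tests*, each an $r$-tuple of distinct content positions. Let $\mathrm{viol}_i(x)$ count the tests of candidate $i$ whose pattern lies outside $P$. The candidate is *valid* if this count is zero. The task consists of all prompts with exactly one valid candidate, and the target is that candidate's label.

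In the *disjoint task* $\mathcal D(P,k,\ell)$, each candidate consists of $\ell$ cells of $r$ tokens followed by its label. Its tests are its own cells, and $n=k(r\ell+1)+1$.

The *depth* of $P$ is the least $L$ such that all $P$-selection tasks are solved by $L$-layer transformers of size $n^{O(1)}$.

### 4.2 Contextual Generalization: In-Context Instance Matching Task

Consider prompts

$$X_1\to a_1\quad\cdots\quad X_k\to a_k\quad Y\to$$

with $X_i,Y\in\Sigma^l$. Candidate $i$ has the tests $(X_i[p],X_i[q],Y[p],Y[q])$ for $p<q$. Two rules are natural:

$$P_{\Leftrightarrow}=\{z:z_1=z_2\Leftrightarrow z_3=z_4\},\qquad P_{\Rightarrow}=\{z:z_1=z_2\Rightarrow z_3=z_4\}.$$

Under $P_\Leftrightarrow$, candidate $i$ is valid when $Y$ arises from $X_i$ by an injective substitution. This is the template matching of Chen and Zou, which builds on Boix-Adserà et al. (2024). Under $P_\Rightarrow$, any substitution is allowed, so both `ccd` and `ccc` are instances of `aab`. We call the second task *in-context instance matching*.

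### 4.3 Pairwise Dependence

For $z\in\Sigma^r$, let $\Phi(z)$ be the vector of all indicators $\mathbf 1[z_i=a,\ z_j=b]$ with $i\le j$ and $a,b\in\Sigma$.

**Definition 4.1.** A pattern $z^*$ is *pairwise dependent* on $P$ if there are integers $\lambda_z$ with

$$\Phi(z^*)=\sum_{z\in P}\lambda_z\Phi(z). \tag{2}$$

The rule is *closed* if it contains every pattern that is pairwise dependent on it.

Closedness can be decided by integer linear algebra. It is equivalent to $P$ being the solution set of a system of quadratic congruences (Lemma E.1). Appendix A gives examples.

## 5 Main Results

### 5.1 Two-Layer Transformers Compute Sums of Quadratic Phases

We first describe the power of two layers without reference to a task.

**Theorem 5.1.**

1. Every two-layer transformer with pointwise attention and norm $\Gamma$ satisfies $\|F\|_{\mathcal Q}\le500|\mathcal X|n^4\Gamma^{18}$.
2. If $f$ is real and $\|f\|_{\mathcal Q}\le R$ with $R\ge1$, then some two-layer ReLU transformer of size $\mathrm{poly}(n,|\mathcal X|,R)$ satisfies $|F-f|\le1/2$ everywhere.

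Once the token at a position is fixed, the first-layer state there is additive in the other tokens. The second-layer scores are then quadratic. The proof is in Appendix D.

### 5.2 Two Layers Handle Closed Rules, and Three Handle All Rules

**Theorem 5.2.** Consider any $P$-selection task.

1. If $P$ is closed, a two-layer ReLU transformer of size $\mathrm{poly}(n,|\Sigma|)$ solves it.
2. For every $P$, it is solved by a three-layer ReLU transformer of size $(n|\Sigma|)^{O(r)}$, and by a two-layer one of size $(n|\Sigma|)^{O(rk)}$.

The three-layer model follows a **gathering–checking–selecting** procedure. For a closed rule, a random sum of congruences checks all tests of a candidate at once, which merges the last two steps. The proof is in Appendix E.

### 5.3 Two-Layer Transformers Fail on Every Other Rule

Our main theorem shows that no other rule admits a two-layer shortcut.

**Theorem 5.3.** Suppose $P$ is not closed, and put $c=1/(1000|P|^2)$. For every sufficiently large even $k$ and every $\ell\ge k^{1000}$, there is a distribution on the prompts of $\mathcal D(P,k,\ell)$ with the following property. Every two-layer transformer with pointwise attention and norm $\Gamma$, of any width and with any number of heads, satisfies

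$$\mathbb E[yF]\le\varepsilon,\qquad \mathbb E\log\big(1+\exp(-yF)\big)\ge\log2-\frac\varepsilon2,\qquad \varepsilon=500|\mathcal X|n^4\Gamma^{18}\exp(-ck).$$

In particular, for $\ell=k^{1000}$, solving the task requires $\Gamma\ge2^{\Omega(k)}=2^{n^{\Omega(1)}}$.

By Theorem 5.2, this last bound is tight up to a factor $O(\log k)$ in the exponent. We have not optimized the constant $1000$.

The proof fills the cells with random allowed patterns and plants the forbidden pattern $z^*$ at a low rate. We show that the mean of every quadratic phase is close to a low-degree polynomial in the planting rates. A phase of high rank has mean close to zero. A phase of low rank expands into products over cells, and (2) controls each factor. On the other hand, no low-degree polynomial can tell the label of the candidate whose rate is zero. Details are in Appendices C and F.

The theorem also gives a finite-precision bound with no margin assumption. Suppose a two-layer ReLU model with one-hot embeddings has $yF>0$ on the task, and its weights are multiples of $2^{-p}$ of magnitude at most $2^p$. Then $F$ is a multiple of $2^{-9p}m^{-4}$, so rescaling $o$ gives a solution of norm $O(d'm^42^{10p})$. For $\ell=k^{1000}$, this forces $p+\log(md')=\Omega(k)$.

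### 5.4 Instance Matching Requires Three Layers

**Theorem 5.4.** Consider in-context instance matching with $k$ even, $l=2k^{1001}$ and $|\Sigma|=3l/2$. A three-layer ReLU transformer of size $n^{O(1)}$ solves it. Every two-layer transformer with pointwise attention that solves it has norm $2^{\Omega(k)}$. The lower bound holds even if the $k$ examples are promised to have distinct templates.

The proof is in Appendix G. Chen and Zou use injective substitutions and give each example a different answer. Either condition alone makes two layers sufficient at polynomial size.

- The rule $P_\Leftrightarrow$ is closed, so Theorem 5.2 applies.
- With distinct answers, the score $\sum_i\mathbf 1[a_i=a](1-\mathrm{viol}_i)$ is $1$ for the correct answer $a$ and at most $0$ for the others. It has polynomial phase norm, so Theorem 5.1 applies to each class.

Their conjecture thus fails at polynomial size for the original task, and holds with an exponential gap when both conditions are dropped.

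### 5.5 Softmax Attention Moves the Threshold

Call $P$ a *product* if $P=S_1\times\dots\times S_r$. Every product is closed.

**Theorem 5.5.** The depth of every rule with $\emptyset\ne P\ne\Sigma^r$ is as follows.

| Rule | ReLU attention | Softmax attention |
|---|---|---|
| Product | 2 | 1 |
| Closed, not a product | 2 | 2 |
| Not closed | 3 | 2 |

With fewer layers, $\mathcal D(P,k,k^{1000})$ for even $k$ is either unsolvable or requires norm $2^{\Omega(k)}$.

The softmax denominator lets a single head compute a conjunction, so checking can take place in the first layer. The proof is in Appendix H.

## 6 Discussion

The number of conceptual steps in a task does not determine its depth. Selecting the assignment that satisfies a fixed 2-CNF or linear system takes two ReLU layers, while doing so for a 3-CNF can take three. Pairwise dependence is what distinguishes these cases.

Our results concern attention-only models and are asymptotic, so they do not account for training behavior at small sizes. The hard distribution comes from the minimax theorem and is not explicit. We also leave open whether two layers with polynomially many heads and exponentially large weights can handle a rule that is not closed.

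## References

- L. Babai, N. Nisan, M. Szegedy (1992). Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. *JCSS*.
- A. Barron (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*.
- E. Boix-Adserà, O. Saremi, E. Abbe, S. Bengio, E. Littwin, J. Susskind (2024). When can transformers reason with abstract symbols? *ICLR*.
- H. Chen, B. Jansen, A. Pieterse (2020). Best-case and worst-case sparsifiability of Boolean CSPs. *Algorithmica*.
- L. Chen, B. Peng, H. Wu (2024). Theoretical limitations of multi-layer Transformer. arXiv:2412.02975.
- X. Chen, D. Zou (2024). What can transformer learn with varying depth? Case studies on sequence learning tasks. arXiv:2404.01601.
- K. Costello, T. Tao, V. Vu (2006). Random symmetric matrices are almost surely nonsingular. *Duke Math. J.*
- A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán (1993). Threshold circuits of bounded depth. *JCSS*.
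- J. Håstad, M. Goldmann (1991). On the power of small-depth threshold circuits. *Comput. Complexity*.
- D. Hsu (2026). Lower bounds for one-layer transformers that compute parity. arXiv:2605.12171.
- M. Kwan, L. Sauermann (2020). An algebraic inverse theorem for the quadratic Littlewood–Offord problem, and an application to Ramsey graphs. arXiv:1909.02089.
- N. Nisan, M. Szegedy (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity*.
- B. Peng, S. Narayanan, C. Papadimitriou (2024). On limitations of the transformer architecture. *COLM*.
- R. Rajaraman, R. Sundaram, A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- C. Sanford, D. Hsu, M. Telgarsky (2023). Representational strengths and limitations of transformers. *NeurIPS*.
- C. Sanford, D. Hsu, M. Telgarsky (2024). Transformers, parallel computation, and logarithmic depth. *ICML*.
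- A. Sherstov (2016). The multiparty communication complexity of set disjointness. *SIAM J. Comput.*
- T. Tao, V. Vu (2009). Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Ann. of Math.*
- A. Vaswani et al. (2017). Attention is all you need. *NeurIPS*.
- A. Yang, M. Cadilhac, D. Chiang (2025). Knee-deep in C-RASP: A transformer depth hierarchy. *NeurIPS*.
- P. Yu, H. Jiang, Z. Bao, Q. Li (2026). InfoFlow: A framework for multi-layer transformer analysis. arXiv:2605.17930.

## Organization of the Appendix

- A: Examples of Rules
- B: Basic Constructions
- C: Limitation of Quadratic Phases
- D–G: Proofs for Sections 5.1–5.4
- H: Proofs for Section 5.5 and Softmax Attention

## A Examples of Rules

By (2), every quadratic function $q$ on $\Sigma^r$ satisfies

$$q(z^*)=\sum_{z\in P}\lambda_zq(z),\qquad\text{and in particular}\quad\sum_{z\in P}\lambda_z=1. \tag{3}$$

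Hence any rule defined by quadratic equations or congruences is closed.

| Rule | Closed? | Reason |
|---|---|---|
| A product, or any rule with $r=2$ | Yes | The number of violated one- or two-token conditions is quadratic. |
| A linear equation modulo an integer | Yes | It is a congruence. |
| $P_\Leftrightarrow$ | Yes | $\mathbf 1[z_1=z_2]-\mathbf 1[z_3=z_4]=0$. |
| $z_3=z_1z_2$ on bits | Yes | It is a quadratic equation. |
| The clause $\{0,1\}^3\setminus\{111\}$ | No | $\Phi(111)=\sum_{z\ne111}(-1)^{z_1+z_2+z_3}\Phi(z)$. |
| $z_4=z_1z_2z_3$ on bits | No | Use the same identity with $z_4=0$. |

Integrality matters in Definition 4.1. Even parity on five bits is closed, yet every pattern satisfies (2) with rational coefficients. Indeed, let $q$ be quadratic and vanish on even strings, and let $\pi$ be the parity character. Then $q\pi=-q$. The Fourier expansion of $q\pi$ has only terms of degree at least three, so $q=0$.

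## B Basic Constructions

**Lemma B.1 (Phase norm).** The phase norm is a submultiplicative norm that dominates the supremum norm. Moreover:

1. $\|\mathbf 1[x_j=a]\|_{\mathcal Q}\le1$.
2. If $Q$ is quadratic, $|Q|\le S$ with $S\ge1$, and $\sigma$ is 1-Lipschitz with $|\sigma(0)|\le1$, then $\|\sigma(Q)\|_{\mathcal Q}\le4S$.
3. The norm does not increase when each token is replaced by a function of at most one token of a new input.

*Proof.* Products of quadratic phases are quadratic phases, and the substitutions in item 3 preserve quadratic functions. This gives submultiplicativity and item 3. Phases have modulus one, which gives the comparison with the supremum norm. For $I=\mathbf 1[x_j=a]$, we have $I=\frac12(1-e(I/2))$. This proves item 1 and shows that every function has finite norm.

For item 2, extend $\sigma$ from $[-S,S]$ by reflection to a 1-Lipschitz function of period $4S$, with Fourier coefficients $c_j$. Then $|c_0|\le2S$. Parseval's identity for the derivative gives $\sum_jj^2|c_j|^2\le(2S/\pi)^2$. By Cauchy–Schwarz, $\sum_{j\ne0}|c_j|\le2S/\sqrt3$. Finally, $\sigma(Q)=\sum_jc_j\,e(jQ/(4S))$. ∎

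**Lemma B.2 (Gathering).** One ReLU layer with $|\mathcal X|$ heads can write all indicators $\mathbf 1[x_j=a]$ into the padding of position $n$, leaving the padding elsewhere zero.

Any later head can then add $\sigma(q)\,v$ to a padding coordinate of position $n$, and change nothing else. Here $q$ and $v$ are any polynomials in that position's padding coordinates, of degrees at most two and one. The norm is polynomial in $m$, $d'$ and the largest coefficient.

*Proof.* Head $a$ gives the pair $(j,i)$ the score $\mathbf 1[x_j=a]\mathbf 1[i=n]$. Its value matrix maps the positional vector of $j$ to $m$ times the padding basis vector $(j,a)$.

The coordinate $(n,\to)$ now equals $1$ at position $n$. So $q$ can be written as a quadratic form and $v$ as a linear form. Use them for $W_g$ and $V_g$, multiplying the latter by $m$. All scores except that of the pair $(n,n)$ vanish. Unused heads are set to zero. ∎

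## C Limitation of Quadratic Phases

Fix a rule $P$ that is not closed, a pattern $z^*\notin P$ satisfying (2), and a pattern $z_0\in P$. Let $\Omega=P\cup\{z^*\}$ and $\kappa=1/|P|$, and let $\mu$ be uniform on $P$. Implied constants depend only on these data, and $k$ is sufficiently large. Set

$$t=\lfloor k/40\rfloor,\qquad M=k^{24},\qquad K=M^5,\qquad\delta=K^{-4},\qquad N=k\ell\ge M^{41}.$$

For $\rho\in[0,1]^N$, let $\mathbb E_\rho$ denote expectation over independent cells $\omega_1,\dots,\omega_N$. Cell $s$ equals $z^*$ with probability $\rho_sM^{1/4}/N$, and is drawn from $\mu$ otherwise.

**Proposition C.1.** For every quadratic function $Q$ of the $rN$ tokens, there is a complex polynomial $p$ of degree at most $16t$ such that

$$|\mathbb E_\rho\,e(Q)-p(\rho)|\le4\exp(-\kappa^2t/8)\qquad\text{for all }\rho\in[0,1]^N.$$

We need two lemmas. The first says that a phase on one cell can react to $z^*$ only if it already fluctuates on $P$.

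**Lemma C.2.** There is a constant $C_0$ such that the following holds. If $q$ is quadratic on $\Sigma^r$, $\bar e=\mathbb E_\mu e(q)$ and $\gamma\in\mathbb C$, then

$$\big|\bar e+\gamma\big(e(q(z^*))-\bar e\big)\big|\le\sqrt{1+C_0^2|\gamma|^2}.$$

*Proof.* Put $v=\sqrt{1-|\bar e|^2}$. Since $\mathbb E_\mu|e(q)-\bar e|^2=v^2$, we have $|e(q(z))-\bar e|\le\sqrt{|P|}\,v$ for $z\in P$. By (3) and the integrality of $\lambda$,

$$e\big(q(z^*)-q(z_0)\big)=\prod_{z\in P}e\big(q(z)-q(z_0)\big)^{\lambda_z}.$$

Each base has modulus one and is within $2\sqrt{|P|}\,v$ of $1$. Hence $|e(q(z^*))-\bar e|\le C_0v$, where $C_0=(2\|\lambda\|_1+1)\sqrt{|P|}$. Apply Cauchy–Schwarz to $|\bar e|+C_0|\gamma|v$. ∎

The second lemma is a low-rank theorem modulo 1. Let $B$ be a real symmetric matrix indexed by a finite set $A$, extended bilinearly to $\mathbb Z^A$. Define

$$|u|_B=\mathbb E_{b\in A}\|B(u,b)\|_{\mathbb T}.$$

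A sequence $\zeta_1,\dots,\zeta_j$ in $A$ is *free* if $|\sum_i\epsilon_i\zeta_i|_B>\delta$ for every nonzero $\epsilon\in\{0,\pm1\}^j$. Subsequences of free sequences are free.

**Lemma C.3.** If there is no free sequence of length $t$, then there are vectors $w_a\in\{0,\pm1\}^t$ and a real symmetric matrix $C$ with

$$\mathbb E_{a,b\in A}\|B(a,b)-w_a^\top Cw_b\|_{\mathbb T}\le6t/K.$$

*Proof.* Scan a list of elements of $A$, keeping an entry whenever the kept sequence stays free. Fewer than $t$ entries are kept. Say that the list *covers* $a$ if appending $a$ to the kept sequence destroys freeness. In that case, some $\{0,\pm1\}$-combination $u_a$ of the kept entries has $|a-u_a|_B\le\delta$. Choose it by a fixed rule, and put $u_a=0$ if $a$ is not covered.

Let $\pi_j$ be the probability that $j$ independent uniform entries fail to cover a further independent uniform element. The sequence $\pi_j$ is nonincreasing. Also $\pi_0+\dots+\pi_{j-1}$ is the expected number of kept entries. Thus $\pi_j\le t/j$.

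Draw independent uniform lists $Z=(\zeta_1,\dots,\zeta_K)$ and $Z'=(\zeta'_1,\dots,\zeta'_{K^2})$. Write $u_a=\sum_iw_a(i)\zeta_i$ for the combination that $Z$ assigns to $a$. Write $u'_i$ for the combination that $Z'$ assigns to $\zeta_i$. Define a symmetric matrix by

$$C_{ij}=B(\zeta_i,\zeta_j)\quad(i\ne j),\qquad C_{ii}=B(u'_i,\zeta_i).$$

By bilinearity,

$$\begin{aligned}B(a,b)-w_a^\top Cw_b={}&B(a-u_a,b)\\&+\sum_iw_a(i)\Big[B(\zeta_i-u'_i,b)+B(b-u_b,u'_i)+\sum_{j\ne i}w_b(j)B(\zeta_i-u'_i,\zeta_j)\Big].\end{aligned}$$

Take $a,b$ independent and uniform. Let $\mathcal E$ be the event that $Z$ covers $a$ and $b$, and $Z'$ covers every $\zeta_i$. It fails with probability at most $2t/K+K\cdot t/K^2=3t/K$.

Bound $\|B(b-u_b,u'_i)\|_{\mathbb T}$ by $\sum_j\|B(b-u_b,\zeta'_j)\|_{\mathbb T}$. The distance of the displayed expression from $\mathbb Z$ is then at most a sum of $1+K^2+K^3\le3K^3$ terms $\|B(u,\zeta)\|_{\mathbb T}$. In each term, $\zeta$ is uniform and independent of $u$, and $\mathcal E$ implies $|u|_B\le\delta$. Therefore

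$$\mathbb E\big[\|B(u,\zeta)\|_{\mathbb T}\mathbf 1_{\mathcal E}\big]\le\mathbb E\big[|u|_B\,\mathbf 1[|u|_B\le\delta]\big]\le\delta.$$

The total expected error is at most $3t/K+3K^3\delta\le6t/K$. Fix lists that achieve this bound. Delete the indices of $Z$ that were not kept, and pad with zeros to dimension $t$. ∎

*Proof of Proposition C.1.* Let $\hat z\in\mathbb Z^{r|\Sigma|}$ be the token-wise one-hot encoding of $z$ minus that of $z_0$. Expanding around $z_0$ gives

$$Q(\omega)=\sum_sq_s(\omega_s)+\sum_{s<s'}b_{ss'}(\hat\omega_s,\hat\omega_{s'}),$$

with $q_s$ quadratic and $b_{ss'}$ bilinear. Set $b_{s's}(v',v)=b_{ss'}(v,v')$ and $b_{ss}=0$. On $A=[N]\times P$, define the symmetric matrix

$$B\big((s,z),(s',z')\big)=b_{ss'}(\hat z,\hat z').$$

**Case 1: there is a free sequence of length $t$.** We show that $p=0$ works.

The entries of the sequence are distinct, and none has the form $(s,z_0)$. Pass to a subsequence $((s,z_s))_{s\in I}$ with distinct cells, where $\kappa t\le|I|\le t$. Let $J=[N]\setminus I$.

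Every cell takes each value in $P$ with probability at least $\kappa/2$. We may therefore sample a cell $s\in I$ by declaring it *active* with probability $\kappa$. An active cell equals $z_s$ or $z_0$ according to whether a fair bit $\xi_s$ is $1$ or $0$. An inactive cell is drawn from the remaining distribution.

Condition on the active set $I'$ and on the values of the cells in $I\setminus I'$. Then

$$e(Q)=f_1(\xi)\,f_2(\omega_J)\prod_{s'\in J}e\Big(\sum_{s\in I'}\xi_s\,b_{ss'}(\hat z_s,\hat\omega_{s'})\Big),\qquad|f_1|=|f_2|=1.$$

Two applications of Cauchy–Schwarz bound the fourth power of the modulus of the conditional mean by

$$\mathbb E_{\xi,\xi'}\prod_{s'\in J}\big|\mathbb E\,e(\phi_{s'}(\omega_{s'}))\big|^2,\qquad\phi_{s'}(z)=\sum_{s\in I'}(\xi_s-\xi'_s)\,b_{ss'}(\hat z_s,\hat z), \tag{4}$$

where $\xi'$ is an independent copy of $\xi$. For independent copies $\omega,\omega'$ of one cell, and any $\phi$ with $\phi(z_0)=0$,

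$$|\mathbb E\,e(\phi(\omega))|^2=1-2\,\mathbb E\sin^2\big(\pi(\phi(\omega)-\phi(\omega'))\big)\le1-2\kappa^2\sum_{z\in P}\|\phi(z)\|_{\mathbb T}^2.$$

Here we used $|\sin\pi\theta|\ge2\|\theta\|_{\mathbb T}$.

Suppose $\xi\ne\xi'$, and put $u=\sum_{s\in I'}(\xi_s-\xi'_s)(s,z_s)$. Then $\phi_{s'}(z)=B(u,(s',z))$ for $z\in P$, and $|u|_B>\delta$ by freeness. Hence

$$\sum_{s'\in J}\sum_{z\in P}\|\phi_{s'}(z)\|_{\mathbb T}^2\ge|P|(N\delta^2-t)\ge|P|t,$$

since $N\delta^2\ge M\ge2t$. So (4) is at most $2^{-|I'|}+\exp(-2\kappa t)$. Averaging over the conditioning and using Jensen's inequality gives

$$|\mathbb E_\rho\,e(Q)|^4\le(1-\kappa/2)^{\kappa t}+\exp(-2\kappa t)\le2\exp(-\kappa^2t/2).$$

**Case 2: there is no free sequence of length $t$.** Take $w$ and $C$ from Lemma C.3.

*Step 1: make the low-rank vectors affine within each cell.* Choose a basis $v_i=\sum_{z\in P}\eta_{iz}\hat z$, with $\eta_{iz}\in\mathbb Z$, of the lattice generated by $\{\hat z:z\in P\}$. By (3), this lattice contains $\hat z^*$. Choose real linear maps $L_s$ with $L_sv_i=\sum_z\eta_{iz}w_{(s,z)}$. For $z\in\Omega$, the vector $L_s\hat z$ has integer entries of magnitude $O(1)$.

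For $s\ne s'$ and $z,z'\in\Omega$, define $\epsilon_{ss'}(z,z')\in(-\frac12,\frac12]$ by

$$\epsilon_{ss'}(z,z')\equiv b_{ss'}(\hat z,\hat z')-(L_s\hat z)^\top C(L_{s'}\hat z')\pmod1.$$

Expand $\hat z$ and $\hat z'$ in the lattice basis. The right side becomes an integer combination, with coefficients $O(1)$, of the numbers $B(a,b)-w_a^\top Cw_b$ for $a\in\{s\}\times P$ and $b\in\{s'\}\times P$. Lemma C.3 therefore gives

$$\sum_{s<s'}\max|\epsilon_{ss'}|=O(N^2t/K).$$

Call a pair of cells *bad* if $\max|\epsilon_{ss'}|>M^{-2}$. There are $O(N^2M^2t/K)$ bad pairs.

*Step 2: confine the planting to a small set.* Put each cell in a set $S$ independently with probability $M/N$. Draw the cells outside $S$ from $\mu$. Draw each $s\in S$ from

$$\mu+\gamma_s(\delta_{z^*}-\mu),\qquad\gamma_s=\rho_sM^{-3/4}, \tag{5}$$

where $\delta_{z^*}$ is the point mass at $z^*$. This reproduces $\mathbb E_\rho$. The joint law of $S$ and the cells outside it does not depend on $\rho$.

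By Chernoff's bound, $|S|>2M$ has probability at most $\exp(-M/3)\le\exp(-t)$. By a union bound, $S$ contains $t$ disjoint bad pairs with probability at most $(O(M^4t/K))^t\le\exp(-t)$. Call $S$ *good* if neither event occurs.

Fix a good $S$ and the cells outside it. Let $U$ be the set of endpoints of a maximal matching of bad pairs in $S$. Then $|U|\le2t$, and $S'=S\setminus U$ contains no bad pair.

*Step 3: expand into products.* Put $v(\omega)=\sum_{s\in S'}L_s\hat\omega_s$. Since $C$ is symmetric, the interactions within $S'$ satisfy

$$\sum_{s<s'}b_{ss'}(\hat\omega_s,\hat\omega_{s'})\equiv\tfrac12v^\top Cv-\tfrac12\sum_s(L_s\hat\omega_s)^\top C(L_s\hat\omega_s)+\epsilon(\omega)\pmod1.$$

All sums here range over $S'$, and $\epsilon(\omega)=\sum_{s<s'}\epsilon_{ss'}(\omega_s,\omega_{s'})$. Each summand in the middle term is a quadratic function of one cell. We make three expansions.

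- Split according to the at most $|\Omega|^{2t}$ values of $\omega_U$. For each value, interactions between $S'$ and all other cells become quadratic functions of single cells of $S'$.
- The vector $v$ lies in an integer box of side $O(M)$ in $\mathbb Z^t$. The discrete Fourier transform on that box writes $e(\frac12v^\top Cv)$ as a sum of $(O(M))^t$ functions $e(\langle\theta,v\rangle)$, with coefficients of modulus at most one. Each such function factors over the cells.
- We have $\sum_{s<s'}\max|\epsilon_{ss'}|\le2$ within $S'$. Replacing $e(\epsilon)$ by its Taylor polynomial of degree $t$ costs at most $(4\pi)^{t+1}/(t+1)!\le\exp(-t)$. This polynomial is a sum of functions of at most $2t$ cells each, whose supremum norms total at most $\exp(4\pi)$.

Thus, on $\Omega^S$, the phase $e(Q)$ is uniformly within $\exp(-t)$ of a function

$$\psi(\omega)=\sum_iG_i(\omega_{T_i})\prod_{s\in S\setminus T_i}e\big(q_{i,s}(\omega_s)\big),\qquad|T_i|\le4t,\qquad\sum_i\|G_i\|_\infty\le M^{2t},$$

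where each $q_{i,s}$ is quadratic on $\Sigma^r$.

*Step 4: bound the mean at complex rates.* The integral $\Psi(\rho)$ of $\psi$ against the product of the measures (5) is a polynomial in $\rho$. Let the $\rho_s$ be complex with $|\rho_s|\le M^{1/4}$, so that $|\gamma_s|\le M^{-1/2}$. Each measure (5) then has total variation at most $2$. Use this bound on $T_i$ and Lemma C.2 on the remaining cells, of which there are at most $2M$. We get

$$|\Psi(\rho)|\le M^{2t}\,2^{4t}\,(1+C_0^2/M)^M\le M^{3t}.$$

Now take $\rho\in[0,1]^N$ and apply Cauchy's estimate to $\tau\mapsto\Psi(\tau\rho)$ on the circle $|\tau|=M^{1/4}$. The homogeneous part of degree $j$ has modulus at most $M^{3t-j/4}$. Truncating $\Psi$ at degree $16t$ therefore costs at most $M^{-t}$.

Let $p$ be the average of these truncations over $S$ and the cells outside it, using zero when $S$ is not good. The total error is at most $3\exp(-t)+M^{-t}\le4\exp(-t)$. ∎

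## D Proofs for Section 5.1

*Proof of Theorem 5.1(1).* Using the first-layer weights, define

$$\tilde h_{j,a}(x)=E(a,j)+\frac1m\sum_{g,i}\sigma\big(E(x_i,i)^\top W_gE(a,j)\big)V_gE(x_i,i).$$

This is the first-layer state at $j$ whenever $x_j=a$. It is a sum of functions of single tokens, and its length is at most $\Gamma+n(1+\Gamma^3)\Gamma^2\le H:=3n\Gamma^5$.

Write $\tilde h_n=\tilde h_{n,\to}$, and let $W'_g,V'_g$ be the second-layer weights. Then

$$F=o^\top\tilde h_n+\frac1m\sum_{g,j,a}\mathbf 1[x_j=a]\;\sigma\big(\tilde h_{j,a}^\top W'_g\tilde h_n\big)\;o^\top V'_g\tilde h_{j,a}.$$

The first term, the scores and the last factors are quadratic functions. They are bounded by $\Gamma H$, $\Gamma H^2$ and $\Gamma^2H$ respectively. Lemma B.1, applied with $\sigma$ and with the identity map, gives

$$\|F\|_{\mathcal Q}\le4\Gamma H+16n|\mathcal X|\Gamma^3H^3\le500|\mathcal X|n^4\Gamma^{18}.\qquad∎$$

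*Proof of Theorem 5.1(2).* Absorb the arguments of the coefficients into the phases and take real parts. This gives $f=R'\,\mathbb E\cos(2\pi Q)$ for a random quadratic $Q$ and some $R'\le2R$.

We sample as in Barron (1993). By Hoeffding's inequality and a union bound over prompts, some choice of $O(R^2n\log|\mathcal X|)$ samples approximates $f$ within $1/4$ everywhere. Reduce each table $Q_{ij}$ modulo 1, so that $0\le Q\le n^2$.

On $[0,n^2]$, linear interpolation at $O(n^2R)$ knots approximates $\cos(2\pi u)$ within $1/(8R)$. The interpolant has the form $\sigma(1)+\sum_i\beta_i\sigma(u-u_i)$, with $\sigma$ the ReLU and $|\beta_i|\le4\pi$. By Lemma B.2, each resulting term is computed by one second-layer head. ∎

## E Proofs for Section 5.2

**Lemma E.1.** A rule $P$ is closed if and only if $P=\{z:q_1(z),\dots,q_j(z)\in\mathbb Z\}$ for some quadratic functions $q_i$. In that case $\|\mathbf 1_P\|_{\mathcal Q}\le1$.

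*Proof.* Such a set is closed by (3). Conversely, suppose $P$ is closed. Let $G$ be the group of integer vectors modulo the integer span of $\Phi(P)$. The class of $\Phi(z)$ is zero exactly when $z\in P$.

Since $G$ is finitely generated and abelian, there is a positive integer $D$ such that the finitely many nonzero classes $\Phi(z)$ stay nonzero in the finite group $G/DG$. Each character of this group, evaluated at $\Phi(z)$, is a quadratic phase $e(\langle\theta,\Phi(z)\rangle)$. The average of these characters is $\mathbf 1_P(z)$, which proves both claims. ∎

*Proof of Theorem 5.2.* Extend all functions to the whole vocabulary by reading an out-of-place token as a fixed admissible one. Each label $a_i\in\{\pm1\}$ is then a quadratic phase.

If $P$ is closed, the indicator that candidate $i$ is valid is a product of functions of norm at most one. Hence $f=2\sum_ia_i\mathbf 1[i\text{ is valid}]$ has norm at most $2k$. It equals $2y$ on the task, so Theorem 5.1(2) proves the first claim.

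For general $P$, let $\tau$ range over the tests of candidate $i$. Then

$$\mathrm{viol}_i=\sum_\tau\sum_{z\notin P}\sigma\Big(\sum_{j=1}^r\mathbf 1[x_{\tau_j}=z_j]-r+1\Big),\qquad y=\sum_ia_i\,\sigma(1-\mathrm{viol}_i).$$

After gathering, Lemma B.2 computes these two expressions in the second and third layers.

Finally, Lemma B.1(1) gives $\|\mathrm{viol}_i\|_{\mathcal Q}\le(n|\Sigma|)^r$. So $f=2\sum_ia_i\prod_{j\ne i}\mathrm{viol}_j$ has norm at most $2k(n|\Sigma|)^{rk}$. On the task, only the term of the valid candidate is nonzero, and $yf\ge2$. Apply Theorem 5.1(2) again. ∎

## F Proofs for Section 5.3

We use Markov's inequality for polynomials: a real polynomial $f$ of degree $D$ satisfies $\max_{[0,1]}|f'|\le2D^2\max_{[0,1]}|f|$.

**Lemma F.1.** Let $k\ge2$ be even and $\gamma=k^{-4}$. Suppose a real polynomial $p$ in $k$ variables satisfies, for each $i$, the inequality $(-1)^ip(\rho)>0$ whenever $\rho_i=0$ and all other coordinates lie in $[\gamma,1]$. Then $\deg p\ge k/2$.

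*Proof.* Let $f$ be univariate of degree at most $k/2$. Markov's inequality gives

$$\max_{[0,1]}|f|\le\max_{[\gamma,1]}|f|+\tfrac12\gamma k^2\max_{[0,1]}|f|,$$

so $\max_{[0,1]}|f|\le2\max_{[\gamma,1]}|f|$. A second application gives

$$|f(0)-f(\gamma)|\le k^{-2}\max_{[\gamma,1]}|f|. \tag{6}$$

Suppose $\deg p<k/2$. Group the coordinates into pairs $(2j-1,2j)$. For $J\subseteq[k/2]$, consider the face of $[\gamma,1]^k$ on which all pairs in $J$ equal $(\gamma,\gamma)$. Let $\beta_J$ be the maximum of $|p|$ on this face. Since $p\ne0$, we have $\beta_\emptyset>0$.

Take $j\notin J$ and a point $\rho$ on the face of $J\cup\{j\}$. Setting one coordinate of pair $j$ to zero makes $p$ positive, and setting the other to zero makes it negative. By (6), both values are within $k^{-2}\beta_J$ of $p(\rho)$. Hence $|p(\rho)|\le k^{-2}\beta_J$, and by induction

$$\beta_J\le k^{-2|J|}\beta_\emptyset.$$

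Choose $\rho$ attaining $\beta_\emptyset$, and obtain $\rho^J$ by setting the pairs in $J$ to $(\gamma,\gamma)$. Every monomial of $p$ misses some pair, so $\sum_J(-1)^{|J|}p(\rho^J)=0$. Isolating the term $J=\emptyset$ gives

$$1\le(1+k^{-2})^{k/2}-1<1,$$

a contradiction. ∎

**Proposition F.2.** Under the assumptions of Theorem 5.3, fix the labels $a_i=(-1)^i$. There is a distribution on the prompts of the task with these labels such that $\mathbb E[yf]\le\exp(-ck)\|f\|_{\mathcal Q}$ for every real function $f$ of the content tokens.

*Proof.* Put $R=\exp(ck)$. Suppose that some real $f$ with $\|f\|_{\mathcal Q}\le R$ satisfies $yf\ge1$ on all these prompts.

Give all cells of candidate $i$ the same rate $\rho_i$. Expand $f$ into phases with total coefficient at most $2R$, apply Proposition C.1 to each, and take real parts. This yields a real polynomial $p(\rho_1,\dots,\rho_k)$ of degree at most $16t<k/2$ with

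$$|\mathbb E_\rho f-p(\rho)|\le8R\exp(-\kappa^2t/8)\le1/4\qquad\text{on }[0,1]^k.$$

The last inequality holds for large $k$ because $t\ge k/50$ and $c=\kappa^2/1000$.

Now let $\rho_i=0$ and let all other rates be at least $k^{-4}$. Candidate $i$ is always valid. Any other candidate avoids $z^*$ with probability at most

$$\exp\big(-\ell k^{-4}M^{1/4}/N\big)=\exp(-k).$$

So with probability at least $1-k\exp(-k)$, the prompt belongs to the task and has target $(-1)^i$. Since $|f|\le R$ everywhere,

$$(-1)^i\,\mathbb E_\rho f\ge1-k\exp(-k)(1+R)\ge1/2.$$

Thus $(-1)^ip(\rho)>0$, contradicting Lemma F.1.

By scaling, $\max_f\min_xy(x)f(x)\le1/R$, where $f$ ranges over real functions of phase norm at most one. This set is compact and convex, and there are finitely many prompts. The minimax theorem gives the distribution. ∎

*Proof of Theorem 5.3.* Fixing the labels does not increase the phase norm. Proposition F.2 and Theorem 5.1(1) give $\mathbb E[yF]\le\varepsilon$. The loss bound follows from the tangent inequality $\log(1+\exp(-u))\ge\log2-u/2$.

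A model that solves the task has $\varepsilon\ge1$. When $\ell=k^{1000}$, the length $n$ is polynomial in $k$, so $\Gamma\ge2^{\Omega(k)}$. ∎

## G Proofs for Section 5.4

*Proof of Theorem 5.4.* The upper bound is Theorem 5.2(2) with $r=4$.

For the lower bound, take the clause rule $P=\{0,1\}^3\setminus\{111\}$, which is not closed. We embed $\mathcal D(P,k,k^{1000})$, which has $N=l/2$ cells. Reserve three symbols $\mathtt A_s,\mathtt B_s,\mathtt C_s$ for cell $s$. If this cell belongs to candidate $i$ and holds bits $(u,v,w)$, fill positions $2s-1$ and $2s$ as follows.

| String | Position $2s-1$ | Position $2s$ |
|---|---|---|
| $X_i$ | $\mathtt A_s$ if $u=1$, else $\mathtt B_s$ | $\mathtt A_s$ if $v=1$, else $\mathtt C_s$ |
| $X_j$ for $j\ne i$ | $\mathtt B_s$ | $\mathtt C_s$ |
| $Y$ | $\mathtt A_s$ | $\mathtt B_s$ if $w=1$, else $\mathtt A_s$ |

A symbol repeats in $X_i$ exactly at those cells of candidate $i$ with $u=v=1$. The query breaks this equality exactly when $w=1$. So $Y$ is an instance of $X_i$ if and only if candidate $i$ is valid.

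Each invalid example has a repetition at a cell where no other example has one. The $k$ templates are therefore distinct.

Every token of the new prompt depends on at most one original token. By Lemma B.1(3) and Theorem 5.1(1), a two-layer solution gives a function $f$ on the clause task with $yf\ge1$ and $\|f\|_{\mathcal Q}\le k^{O(1)}\Gamma^{18}$. Proposition F.2 gives $\Gamma\ge2^{\Omega(k)}$. ∎

## H Proofs for Section 5.5 and Softmax Attention

**One ReLU layer fails.** This is Chen and Zou's dependence argument. A one-layer output is a sum of functions of single tokens. Choose contents $\omega,\omega'$ in which only candidate 1, respectively only candidate 2, is valid. Choose labels $a=(+,-,\dots)$ and $a'=(-,+,\dots)$. Additivity gives

$$F(\omega,a)+F(\omega',a')=F(\omega,a')+F(\omega',a).$$

A solution would make the left side positive and the right side negative. Together with Theorems 5.2 and 5.3, this proves the ReLU column.

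**One softmax head detects a box.** A *box* is a set $\{x:x_j\in S_j\text{ for all }j<n\}$. The following head is a variant of the monotone-term head of Rajaraman et al. (2026).

From position $n$, give position $n$ the score $0$. Give position $j<n$ the score $-\beta$ if $x_j\in S_j$, and $\beta$ otherwise. Let the value be $1$ at position $n$ and $0$ elsewhere. The output is within $n\exp(-\beta)$ of the indicator of the box.

**Softmax upper bounds.** If $P$ is a product, the event "candidate $i$ is valid and $a_i=b$" is a box. One layer with $2k$ heads therefore approximates $2y$ within $1$.

For general $P$, the count $\mathrm{viol}_i$ is a sum of at most $(n|\Sigma|)^r$ box indicators. The first layer writes an estimate $\tilde v_i$ with error at most $1/4$ into position $n$. In the second layer, give the $i$-th label position the score $2\log(4n)(1-2\tilde v_i)$ and the value $2a_i$. Give all other positions score and value zero.

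The valid candidate's label has score at least $\log(4n)$, and every other score is at most zero. It thus receives attention at least $4/5$, so $yF\ge6/5$.

**One softmax layer fails unless $P$ is a product.** Fix a head, and let $D_j(x_j)$ be the exponential of the score that position $n$ gives to $j$. The attention weight of $j$ is

$$\alpha_j(x)=\int_0^\infty\exp(-\tau)\prod_{i\ne j}\exp\big(-\tau D_i(x_i)/D_j(x_j)\big)\,d\tau.$$

A product of $[0,1]$-valued functions of single tokens is a convex combination of box indicators. Hence so is $\mathbf 1[x_j=a]\,\alpha_j(x)$. It follows that $F$ is a linear combination of box indicators with total coefficient at most $\Gamma^2+n|\mathcal X|\Gamma^3$.

Choose $z^*\notin P$ in the product of the coordinate projections of $P$. Every product set containing $P$ contains $z^*$. Use the parameters and the planted distribution of Appendix C with this $z^*$.

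With the labels fixed, a box indicator has the form $\prod_sf_s(\omega_s)$. Writing $\bar f_s=\mathbb E_\mu f_s$, its mean is

$$\prod_s\Big(\bar f_s+\frac{\rho_sM^{1/4}}N\big(f_s(z^*)-\bar f_s\big)\Big).$$

If $\bar f_s=1$, then $f_s(z^*)=1$ and the factor equals $1$. Otherwise $\bar f_s\le1-\kappa$. For complex $|\rho_s|\le M^{1/4}$, the factor then has modulus at most $1-\kappa+\sqrt M/N\le1$.

Cauchy's estimate, used as in Step 4, shows that the conclusion of Proposition C.1 holds for box indicators. The contradiction in the proof of Proposition F.2 used only that conclusion, the bound $1$ on each summand, and $z^*\notin P$. It therefore applies with boxes in place of phases. Any solution has

$$\Gamma^2+n|\mathcal X|\Gamma^3\ge\exp(ck),$$

which completes the proof of Theorem 5.5. ∎
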